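# A Log-Convexity Test for Locality Sensitive Hashing, Nearly Complete on Nonnegatively Correlated Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSH distortion of a similarity is the smallest factor within which it can be approximated by the collision probability of a random hash function. We give a formula for it in three high-dimensional universes: sets of a fixed density, strings over a fixed alphabet, and unit vectors. The formula covers every similarity that is a positive continuous function $F$ of the correlation and is constant on nonpositively correlated pairs. Up to a factor $O(\sqrt{\log(e/\min F)})$, the distortion equals the largest ratio between $F$ and its monotone log-convex envelope, taken in an explicit coordinate. The lower bound comes from a new inequality, valid on every finite product space: the noise stability of a nonnegative function is log-convex in that coordinate. The inequality also gives the optimal exponent of data-independent LSH in these universes for any two positive correlation thresholds, provided the far collision probability is not exponentially small in the dimension.

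**Key words.** locality sensitive hashing, distortion, noise stability, log-convexity

## 1. Introduction

A locality sensitive hashing scheme (LSH) for a similarity $S$ is a random function $h$ with $\Pr[h(X)=h(Y)]=S(X,Y)$ for all objects $X,Y$. Such schemes underlie much of large-scale similarity search, so one would like to know which similarities have them. Charikar [9] found two necessary conditions:

(T1) $1-S$ satisfies the triangle inequality;

(T2) $1-S$ embeds isometrically in $\ell_1$.

Chierichetti, Kumar, Panconesi, and Terolli [12] made the question quantitative. They defined the *distortion* of $S$ as the least $\delta$ such that some $S'$ with an LSH satisfies $S/\delta\le S'\le S$. They computed it for a list of classical similarities using two tools, the center method and the $k$-sets method, both of which exploit pairs of similarity zero.

These tools, like (T1) and (T2), can only certify failure. This paper asks: *is there a test such that every similarity that passes it can be hashed with small distortion?* We give one for functions of the correlation in the universes of Table 1.

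**Table 1.** *The three universes $\mathcal U_n$. The parameter $p\le 1/2$ is fixed, $q=1-p$, and $H$ is the fraction of positions in which two strings agree. Sets of density above $1/2$ are handled by complementation.*

| Universe | $p$ | $\operatorname{corr}(X,Y)$ | Coordinate $\xi$ |
|---|---|---|---|
| $k$-subsets of $[n]$ | $k/n$ | $\dfrac{\lvert X\cap Y\rvert/n-p^2}{pq}$ | $\log\dfrac{p\,\lvert\overline{X\cup Y}\rvert}{q\,\lvert X\cap Y\rvert}$, if $p<\frac12$ |
| Strings in $[m]^n$ | $1/m$ | $\dfrac{mH-1}{m-1}$ | $\log\dfrac{m-2+H}{(m-1)H}$, if $m>2$ |
| Unit vectors in $\mathbf R^n$ | $1/2$ | $X\cdot Y$ | $\dfrac{1-X\cdot Y}{1+X\cdot Y}$ |

**The test.** For a correlation $\rho\in[0,1]$, let

$$
\xi(\rho)=\log\frac{q+p\rho}{p+q\rho}\quad\text{if } p<\tfrac12,\qquad\qquad \xi(\rho)=\frac{1-\rho}{1+\rho}\quad\text{if } p=\tfrac12 .
$$

This function is decreasing, and $\xi(1)=0$. A *profile* is a continuous $F:[0,1]\to(0,1]$ with $F(1)=1$. It defines the similarity

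$$S_F(X,Y)=F\big(\max\{\operatorname{corr}(X,Y),0\}\big).$$

Thus $S_F$ may vary arbitrarily over pairs that are more alike than two random objects, and it treats all other pairs equally. Our test is:

(T3) $\log F$ is a nonincreasing convex function of $\xi$.

To measure how badly $F$ fails (T3), define its *envelope* and its *defect* by

$$
\check F(\rho)=\sup\big\{ae^{-s\xi(\rho)} : a>0,\ s\ge0,\ ae^{-s\xi}\le F\text{ on }[0,1]\big\},\qquad \Gamma(F)=\sup_\rho\frac{F(\rho)}{\check F(\rho)}.
$$

Then $\Gamma(F)=1$ exactly when (T3) holds. Let $\delta_n(F)$ be the distortion of $S_F$ on $\mathcal U_n$, and let $\delta(F)=\sup_n\delta_n(F)$.

**Theorem 1.1.** *In each universe of Table 1, every profile $F$ satisfies*

$$\Gamma(F)\ \le\ \liminf_{n\to\infty}\delta_n(F)\ \le\ \delta(F)\ \le\ C_p\,\Gamma(F)\sqrt{\log(e/\min F)},$$

*where $C_p$ depends only on $p$. If $\log F$ is $L$-Lipschitz in $\rho$, then $\delta_n(F)\ge\Gamma(F)/C_p$ for all $n\ge L^2$.*

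Distortion is the value of a linear program over all partitions of the universe. Theorem 1.1 reduces it, up to the stated factor, to a convex hull in the plane. For unit vectors the square root cannot be replaced by a smaller power (section 5.3). Since $\Gamma(F^r)=\Gamma(F)^r$, the theorem also gives the exact growth rate of distortion under powering:

$$\lim_{r\to\infty}\delta(F^r)^{1/r}=\Gamma(F).\tag{1}$$

**The method.** O'Donnell, Wu, and Zhou [21] based their LSH lower bound on the fact that noise stability is log-convex in $\log(1/\rho)$. That fact holds for all real functions, and it says that a certain variance is nonnegative. Indicators of hash buckets are also nonnegative. We show that this forces the variance to be at least an explicit fraction of the corresponding mean (Theorem 4.1), which is equivalent to log-convexity in $\xi$. Known filters come close to every exponential $e^{-s\xi}$, and mixing them gives the upper bound.

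**Consequences.** For correlation thresholds $0<\beta<\alpha<1$, the optimal exponent of data-independent LSH is $\xi(\alpha)/\xi(\beta)$, provided the far collision probability is neither exponentially small nor close to one (Theorem 6.1). For example, take strings over four letters, with near pairs agreeing in at least 70% of positions and far pairs in at most 40%. Sampling positions gives exponent $0.389$, the argument of [21] gives the lower bound $0.317$, and the optimum is $\log_2(9/7)\approx0.363$.

We also describe, to the accuracy of Theorem 1.1, which profiles can be applied to every LSH with $m$ buckets (Corollary 6.2), and we find a sharp threshold for polynomial kernels (Corollary 6.3).

## 2. Related work

MinHash [8] and SimHash [9] are the basic exact schemes. Chierichetti and Kumar [11] showed that the transformations preserving the existence of an LSH are the probability generating functions, up to scaling. Aumüller et al. [5] studied which collision curves asymmetric hashing can achieve. After [12], Chierichetti et al. [10] bounded the distortion of two similarities on permutations, using positive semidefiniteness for their lower bounds. Gorodissky and Wagner [18] studied exact schemes for exponential kernels.

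Lower bounds on the LSH exponent have followed two routes. One uses small-set expansion [19, 4] and is tight when far pairs are independent, that is, when $\beta=0$. The other is the spectral bound $\log\alpha/\log\beta$ of [21]. It is tight as both thresholds tend to one, and Christiani and Pagh [14] used it for sparse sets. Christiani [13] found the optimal exponent on the Boolean cube for hash functions with two buckets.

The closest work is that of Ahle and Knudsen [1]. They introduced supermajority filters, which attain $\xi(\alpha)/\xi(\beta)$ on sets of equal size. They proved matching lower bounds for independent far pairs and in limiting regimes, and they conjectured optimality in general. Theorem 6.1 confirms this for symmetric hashing of equal-size sets. To our knowledge, no matching lower bound was published for general $0<\beta<\alpha<1$ and fixed $p$.

The filters in our upper bound are not new. They are a variant of supermajorities and the Gaussian caps of [3]; see [6] for estimates of the latter. Our way of mixing them follows an idea of Erdős and Kővári [17] on approximating log-convex functions.

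For indicator functions, the comparison with the endpoints $\rho=0$ and $\rho=1$ in Theorem 4.1 is the sharp small-set expansion inequality. That case follows from the optimal hypercontractive constants of Latała and Oleszkiewicz and of Wolff [22]; see [20, Chapter 10]. Our proof does not use hypercontractivity. Its use of a conditional covariance matrix is a discrete relative of the semi-log-convexity exploited by Eldan and Lee [16].

## 3. Preliminaries

A *similarity* is a symmetric function $S:\mathcal U\times\mathcal U\to[0,1]$ that equals one on the diagonal. For unit vectors, distortion means the supremum of the distortions of finite subsets. For sets, $n$ ranges over the integers with $pn$ integral. Logarithms are natural.

Let $(\Omega,\mu)$ be a finite probability space. A *$\rho$-correlated pair* $(x,y)$ is obtained by drawing $x\sim\mu^n$ and then, independently for each $i$, setting $y_i=x_i$ with probability $\rho$ and drawing $y_i$ afresh otherwise. The *noise stability* of $f:\Omega^n\to\mathbf R$ is

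$$\operatorname{Stab}_\rho(f)=\mathbf E[f(x)f(y)]=\sum_{I\subseteq[n]}\rho^{|I|}\|f_I\|^2.$$

Here $f=\sum_I f_I$ is the Efron–Stein decomposition [20, Chapter 8]: $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Let $K$ be the size of a random set $I$ chosen with probability proportional to $\rho^{|I|}\|f_I\|^2$. The first two derivatives of $\log\operatorname{Stab}_\rho(f)$ with respect to $\log\rho$ are $\mathbf EK$ and $\operatorname{Var}K$.

For $0<\rho<1$, put

$$c=\frac{pq(1-\rho^2)}{(p+q\rho)(q+p\rho)},\qquad \lambda=\frac{\rho}{1-\rho},\qquad \kappa=\frac{q-p}{\sqrt{pq}},\qquad M=\frac{\rho q}{p}.$$

Since $(p+q\rho)(q+p\rho)=pq\big((1+\rho)^2+\rho\kappa^2\big)$, we have

$$\frac1c-1=2\lambda+\frac{\lambda\kappa^2}{1+\rho}.\tag{2}$$

Also,

$$c(1+M)=\frac{q(1-\rho^2)}{q+p\rho}\le1.\tag{3}$$

**Lemma 3.1.** *A smooth function $\Lambda$ of $\rho\in(0,1)$ is convex in $\xi$ if and only if $\Lambda''\ge c\Lambda'$ everywhere, where primes denote derivatives with respect to $\log\rho$.*

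*Proof.* In both cases of the definition, $-\xi'$ is a positive constant times $\rho/((p+q\rho)(q+p\rho))$. Hence

$$\frac{\xi''}{\xi'}=1-\frac{q\rho}{p+q\rho}-\frac{p\rho}{q+p\rho}=c,$$

and the chain rule gives $d^2\Lambda/d\xi^2=(\Lambda''-c\Lambda')/(\xi')^2$. □

We also need a standard bound on skewness.

**Lemma 3.2.** *If every atom of $\mu$ has mass at least $p$, and $W:\Omega\to\mathbf R$ has mean zero and variance $\sigma^2$, then $\mathbf EW^3\le\kappa\sigma^3$.*

*Proof.* We may assume $\sigma=1$. Cantelli's inequality, $\Pr[W\ge t]\le1/(1+t^2)$ for $t>0$, gives $W\le b:=\sqrt{q/p}$. Expanding $\mathbf E[(W-b)(W+1/b)^2]\le0$ yields $\mathbf EW^3\le b-1/b=\kappa$. □

## 4. The convexity method

Our main tool is the following theorem.

**Theorem 4.1.** *Suppose every atom of $\mu$ has mass at least $p$, where $0<p\le1/2$. Let $f:\Omega^n\to[0,\infty)$ be nonzero. Then, for every $0<\rho<1$,*

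$$\operatorname{Var}K\ \ge\ c\,\mathbf EK .$$

*Consequently, $\log\operatorname{Stab}_\rho(f)$ is a convex function of $\xi(\rho)$ for $\rho\in[0,1]$.*

We will apply it to the buckets of a hash function. Sums of log-convex functions are log-convex, so every averaged collision curve passes (T3). If such a curve lies below $F$, it must therefore lie below $\check F$.

Section 4.1 bounds $(\mathbf EK)^2$ by the squared norm of a sum of $n$ test functions. Section 4.2 estimates that norm, section 4.3 completes the proof, and section 4.4 derives the distortion bound.

### 4.1. Random restrictions

Fix $\rho\in(0,1)$. By continuity and scaling, assume that $f>0$ and $\operatorname{Stab}_\rho(f)=1$.

Let $z\in(\Omega\cup\{*\})^n$ have independent coordinates, each equal to $*$ with probability $1-\rho$ and drawn from $\mu$ otherwise. Let $g(z)>0$ be the mean of $f$ when the stars of $z$ are filled independently from $\mu$. Norms and inner products of functions of $z$ refer to this distribution.

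Write $E_i$ for averaging over $z_i$, and let $N_i=\mathrm{Id}-E_i$. If $z^{i\to a}$ denotes $z$ with its $i$th coordinate replaced by $a$, then

$$E_ig(z)=g(z^{i\to*}).$$

The Efron–Stein component $g_I$ equals $f_I(z)$ if $z$ has no star in $I$, and zero otherwise. So $\|g_I\|^2=\rho^{|I|}\|f_I\|^2$, and

$$\|g\|^2=1,\qquad \mathbf EK=\sum_i\|N_ig\|^2,\qquad \mathbf E[K(K-1)]=\sum_{i\ne j}\|N_iN_jg\|^2.\tag{4}$$

Define

$$\Psi_i=\frac{E_i[(N_ig)^2]}{E_ig},\qquad \Phi_i=(1-c)N_ig+c\,\Psi_i .$$

The function $\Psi_i$ does not depend on $z_i$, so $\langle g,\Psi_i\rangle=\langle E_ig,\Psi_i\rangle=\|N_ig\|^2$. Thus $\langle g,\Phi_i\rangle=\|N_ig\|^2$, and the Cauchy–Schwarz inequality gives

$$(\mathbf EK)^2\le\Big\|\sum_i\Phi_i\Big\|^2.\tag{5}$$

Let $\nu_z$ be the distribution on completions $x$ of $z$ with probabilities proportional to $f(x)\mu^n(x)$. Put

$$w_i(a)=\frac{g(z^{i\to a})}{g(z^{i\to*})}\quad(a\in\Omega),\qquad \sigma_i^2=\mathbf E_\mu(w_i-1)^2 .$$

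Both depend on the coordinates of $z$ other than $i$. The function $w_i$ is a probability density with respect to $\mu$. When $z_i=*$, it is the density of $x_i$ under $\nu_z$. Since $0<w_i\le1/p$, we have $\sigma_i^2\le q/p$. Therefore

$$E_i[(N_ig)^2]=\rho\sigma_i^2(E_ig)^2,\qquad \Psi_i=\rho\sigma_i^2E_ig\le M\,E_ig.\tag{6}$$

Finally, for $i,j\in[n]$, possibly equal, let

$$Q_{ij}=\lambda^2\,\mathbf E_z\Big[g(z)^2\,\mathbf 1\{z_i=z_j=*\}\operatorname{Cov}_{x\sim\nu_z}\big(w_i(x_i),w_j(x_j)\big)\Big].$$

The matrix $Q$ is a nonnegative combination of covariance matrices, so

$$\sum_{i,j}Q_{ij}\ge0.\tag{7}$$

### 4.2. Two local inequalities

**Lemma 4.2.** *For $i\ne j$, we have $\langle\Phi_i,\Phi_j\rangle+2c^2Q_{ij}\le\|N_iN_jg\|^2$.*

*Proof.* Fix all coordinates of $z$ other than $i$ and $j$. Until the last step, expectations and inner products are over $(z_i,z_j)$ only. Let $G=E_iE_jg$, and write

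$$g/G=(1+u)(1+v)+R,\qquad\text{where } 1+u=E_jg/G,\quad 1+v=E_ig/G .$$

Here $u=u(z_i)$ and $v=v(z_j)$ have mean zero, and $R$ has mean zero in each variable. Set $\gamma=\mathbf E[uvR]$ and

$$A=\|N_iN_jg\|^2/G^2=\|uv+R\|^2=\|u\|^2\|v\|^2+2\gamma+\|R\|^2 .$$

Since $N_jg/G=(1+u)v+R$,

$$\Psi_j/G=(1+u)\|v\|^2+2E_j[vR]+D_j,\qquad D_j=\frac{E_j[R^2]}{1+u}\ge0 .$$

Let $d_j=\mathbf ED_j\ge0$, and define $d_i$ symmetrically. From $\mathbf E[(1+u)D_j]=\|R\|^2$ we get $\mathbf E[uD_j]=\|R\|^2-d_j$. The function $\Psi_j$ depends only on $z_i$, and $\Psi_i$ only on $z_j$. Hence

$$
\begin{aligned}
\langle N_ig,N_jg\rangle/G^2&=A,\\
\langle N_ig,\Psi_j\rangle/G^2&=\mathbf E[u\Psi_j]/G=A-d_j,\\
\langle \Psi_i,N_jg\rangle/G^2&=A-d_i,\\
\langle\Psi_i,\Psi_j\rangle/G^2&=(\|u\|^2+d_i)(\|v\|^2+d_j).
\end{aligned}
$$

The two factors in the last line are $\mathbf E\Psi_i/G$ and $\mathbf E\Psi_j/G$. By (6), each is at most $M$. Their product is therefore at most

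$$\|u\|^2\|v\|^2+M(d_i+d_j)\le A-2\gamma+M(d_i+d_j).$$

Combining the four inner products and using (3), we obtain

$$\langle\Phi_i,\Phi_j\rangle/G^2\le A-2c^2\gamma-c(1-c-cM)(d_i+d_j)\le A-2c^2\gamma.\tag{8}$$

It remains to identify $\gamma$. Evaluate $w_i$, $w_j$, and $\nu_z$ at $z_i=z_j=*$, and let $w_{ij}$ be the joint density of $(x_i,x_j)$ under $\nu_z$. We have $u(*)=v(*)=0$. For $a,b\in\Omega$,

$$u(a)=w_i(a)-1,\qquad v(b)=w_j(b)-1,\qquad R(a,b)=w_{ij}(a,b)-w_i(a)w_j(b).$$

Thus $\gamma=\rho^2\operatorname{Cov}_{\nu_z}(w_i(x_i),w_j(x_j))$. The event $z_i=z_j=*$ has probability $(1-\rho)^2$, and $g=G$ on it. So the average of $G^2\gamma$ over the other coordinates is $Q_{ij}$. Multiplying (8) by $G^2$ and averaging proves the lemma. □

**Lemma 4.3.** *For every $i$, we have $\|\Phi_i\|^2+2c^2Q_{ii}\le(1-c)\|N_ig\|^2$.*

*Proof.* The functions $N_ig$ and $\Psi_i$ are orthogonal. By (6),

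$$\|\Phi_i\|^2=\mathbf E\Big[\rho\sigma_i^2(E_ig)^2\big((1-c)^2+c^2\rho\sigma_i^2\big)\Big].$$

When $z_i=*$, Lemma 3.2 gives

$$\operatorname{Var}_{\nu_z}w_i(x_i)=\mathbf E_\mu[w_i(w_i-1)^2]-\big(\mathbf E_\mu[w_i(w_i-1)]\big)^2\le\sigma_i^2+\kappa\sigma_i^3-\sigma_i^4 .$$

Since $\lambda^2(1-\rho)=\lambda\rho$, it follows that

$$Q_{ii}\le\mathbf E\big[\rho\sigma_i^2(E_ig)^2\,\lambda(1+\kappa\sigma_i-\sigma_i^2)\big].$$

Now $2\lambda-\rho=\lambda(1+\rho)$. For every real $\sigma$, maximizing a quadratic and applying (2) gives

$$\rho\sigma^2+2\lambda(1+\kappa\sigma-\sigma^2)=2\lambda+2\lambda\kappa\sigma-\lambda(1+\rho)\sigma^2\le\frac1c-1 .$$

So $\|\Phi_i\|^2+2c^2Q_{ii}$ is at most $(1-c)^2+c(1-c)=1-c$ times $\mathbf E[\rho\sigma_i^2(E_ig)^2]$. By (6), this expectation is $\|N_ig\|^2$. □

### 4.3. Proof of Theorem 4.1

By (5), (7), the two lemmas, and (4),

$$(\mathbf EK)^2\le\sum_{i,j}\big(\langle\Phi_i,\Phi_j\rangle+2c^2Q_{ij}\big)\le\mathbf E[K(K-1)]+(1-c)\mathbf EK=\mathbf EK^2-c\,\mathbf EK .$$

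Convexity follows from Lemma 3.1, and it extends to $\rho\in\{0,1\}$ by continuity. □

### 4.4. The lower bounds in Theorem 1.1

For each universe, choose a space $(\Omega,\mu)$ with smallest atom $p$ and a map $\pi:\Omega^n\to\mathcal U_n$:

- For strings, $\mu$ is uniform on $[m]$ and $\pi$ is the identity.
- For vectors, $\mu$ is uniform on $\{\pm1\}$ and $\pi(x)=x/\sqrt n$.
- For sets, $\mu$ is Bernoulli with mean $p$, and $\pi$ turns $x$ into a $k$-set by adding or deleting $\big||x|-k\big|$ elements according to a fixed rule.

Let $(x,y)$ be $\rho$-correlated, and put $\Delta=\operatorname{corr}(\pi x,\pi y)-\rho$. Hoeffding's inequality gives a constant $b_p>0$ such that, for all $\rho\in[0,1]$ and $t>0$,

$$\Pr[|\Delta|>t]\le6e^{-b_pnt^2}.\tag{9}$$

For sets, we apply it to $|x|$, $|y|$, and $|x\cap y|$, noting that $\pi$ changes the intersection size by at most $\big||x|-k\big|+\big||y|-k\big|$.

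**Lemma 4.4.** *For any random hash function $h$ on $\pi(\Omega^n)$, the curve $\varphi(\rho)=\Pr[h(\pi x)=h(\pi y)]$ is a smooth profile that satisfies (T3).*

*Proof.* The curve is a finite nonnegative combination of noise stabilities of indicators of buckets of $h\circ\pi$. Each of these is a polynomial that is positive and nondecreasing on $[0,1]$. Each is log-convex in $\xi$ by Theorem 4.1. Sums preserve these properties, and $\varphi(1)=1$. □

Suppose that $h$ approximates $S_F$ with distortion $\delta$. Put $\bar F(\rho)=\mathbf E\,S_F(\pi x,\pi y)$, so that $\bar F/\delta\le\varphi\le\bar F$. Let $\omega$ be the least number with $F/\omega\le\bar F\le\omega F$ on $[0,1]$.

By Lemma 4.4, at every point some function $ae^{-s\xi}$ with $s\ge0$ touches $\varphi$ and lies below it. Since $\varphi\le\omega F$, this gives $\varphi\le\omega\check F$. Since also $\varphi\ge F/(\omega\delta)$,

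$$\delta\ge\Gamma(F)/\omega^2 .$$

By (9) and the uniform continuity and positivity of $F$, we have $\omega\to1$ as $n\to\infty$. If $\log F$ is $L$-Lipschitz, then $\omega\le\mathbf \sup_\rho\mathbf Ee^{L|\Delta|}$, where the lower estimate on $\bar F$ uses Jensen's inequality. By (9), this is $O_p(1)$ when $n\ge L^2$. Both lower bounds follow. □

**Remark 4.5.** The same proof gives the asymptotic lower bound $\Gamma(F)$ for every similarity that is a continuous function of the correlation and agrees with $F$ on $[0,1]$.

## 5. A nearly matching upper bound

We first build schemes for the exponentials $e^{-s\xi}$ and then mix them. The construction applies to unit vectors, and to subsets of measure $p$ in any finite probability space, with $\operatorname{corr}(X,Y)=(\Pr[X\cap Y]-p^2)/(pq)$. Strings are a special case, since $X\in[m]^n$ can be encoded as $\{(i,X_i):i\in[n]\}\subseteq[n]\times[m]$.

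### 5.1. Schemes for exponentials

**Lemma 5.1.** *For every $s\ge0$, there is a random hash function whose collision probability $G_s(\rho)$ depends only on the correlation $\rho$ and satisfies*

$$G_s(\rho)\le e^{-s\xi(\max\{\rho,0\})}\ \text{ for all }\rho,\qquad G_s(\rho)\ge\frac{a_p\,e^{-s\xi(\rho)}}{\sqrt{1+s\xi(\rho)}}\ \text{ for }\rho\ge0,$$

*where $a_p>0$ depends only on $p$.*

*Proof.* Suppose a random filter accepts every object with the same positive probability. Let $B$ be the probability that it accepts $Y$, given that it accepts $X$. Draw independent filters, and hash each object to the index of the first one that accepts it. As in MinHash, the collision probability is $B/(2-B)\in[B/2,B]$. So it suffices to prove the bounds for $B$.

*Case $p<1/2$.* Since $\xi\le\log(q/p)$ on $[0,1]$, rounding $s$ up changes only $a_p$. Assume then that $s$ is an integer. Let $j'=\lfloor sp/(q-p)\rfloor$ and $j=j'+s$. The filter samples $j+j'$ independent points and accepts $X$ if exactly $j$ of them lie in $X$.

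Put $a=p(1-\rho)$ and $b=q(1-\rho)$. A point of $X$ lies outside $Y$ with probability $b$, and a point outside $X$ lies in $Y$ with probability $a$. Hence

$$B=\sum_{i=0}^{j'}\binom ji\binom{j'}i(ab)^i(1-b)^{j-i}(1-a)^{j'-i}=\Big(\frac{p+q\rho}{q+p\rho}\Big)^{s}\Pr[W=0],$$

where $W=\mathrm{Bin}(j,a)-\mathrm{Bin}(j',b)$ is a difference of independent binomials. The fraction is nonnegative and increasing in $\rho$, which proves the upper bound.

Let $\rho\ge0$. Then $\mathbf EW=(1-\rho)(sp-(q-p)j')$ lies in $[0,1-2p]$. Also $\operatorname{Var}W=O_p(s(1-\rho))=O_p(s\xi)$, because $\xi\ge(q-p)(1-\rho)$. By Chebyshev's inequality, the largest atom of $W$ has mass $\Omega_p(1/\sqrt{1+s\xi})$.

A sum of independent Bernoulli variables has a log-concave distribution whose maximum is at the floor or the ceiling of its mean [15]. This applies to $W+j'$, so the largest atom of $W$ is at $0$ or $1$. Suppose $\Pr[W=0]=t\Pr[W=1]$ with $t\le1/2$. Log-concavity gives $\Pr[W=1-i]\le t^i$ for $i\ge1$, so

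$$2p\le\mathbf E[1-W]\le\sum_{i\ge1}it^i\le4t .$$

In every case, $\Pr[W=0]$ is at least $p/2$ times the largest atom. The lower bound follows.

*Case $p=1/2$.* Sets become unit vectors with the same correlations through their $\pm1$ indicators. The filter draws a standard Gaussian vector $Z$ and accepts $X$ if $Z\cdot X\ge\sqrt{2s}$.

The probability of accepting both $X$ and $Y$ vanishes at $\rho=-1$. Its derivative in $\rho$ is the bivariate normal density at the threshold, $e^{-2s/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Write $\xi=(1-\rho)/(1+\rho)$ for all $\rho>-1$. Substituting $\rho=(1-t^2)/(1+t^2)$ shows that the probability equals

$$\frac1\pi\int_{\sqrt\xi}^\infty\frac{e^{-s(1+t^2)}}{1+t^2}\,dt .$$

Divide by the value at $\xi=0$ and substitute $t=\sqrt{\xi+y^2}$. This gives

$$B=e^{-s\xi}\;\mathbf E\bigg[\frac{1+y^2}{1+\xi+y^2}\cdot\frac{y}{\sqrt{\xi+y^2}}\bigg],\tag{10}$$

where $y>0$ has density proportional to $e^{-sy^2}/(1+y^2)$. The upper bound is immediate.

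The unnormalized density lies between $e^{-(1+s)y^2}$ and $1$. So $y\ge0.4/\sqrt{1+s}$ with probability at least $1/2$. For $\xi\le1$, the expectation in (10) is therefore $\Omega(1/\sqrt{1+s\xi})$. □

### 5.2. The upper bound in Theorem 1.1

Write $\check F=e^{-\psi(\xi)}$. Call a line $\ell(t)=b+st$ *admissible* if $s\ge0$ and $\ell\ge\psi$ on $[0,\xi(0)]$. The function $\psi$ is the infimum of the admissible lines, so it is concave, continuous, and nondecreasing. It is also nonnegative, so admissible lines have $b\ge0$. The constant $\min F$ is allowed in the definition of $\check F$, so monotonicity gives $\check F(0)=\min F$.

**Lemma 5.2.** *For every finite $T\subseteq[0,\xi(0)]$, there are admissible lines $\ell_1,\dots,\ell_J$ such that $\min_j\ell_j\le\psi+1$ on $T$ and $\sum_je^{-\ell_j}\le11e^{-\psi}$ on $[0,\xi(0)]$.*

*Proof.* For each $t\in T$, choose an admissible line $\ell$ with $\ell(t)\le\psi(t)+1/2$. Since $\ell-\psi$ is convex, the set $\{\ell-\psi\le1\}$ is an interval containing $t$. Keep a minimal subfamily of these intervals that covers $T$. Order it from left to right as $I_1,\dots,I_J$, with corresponding lines $\ell_j$ and points $t_j$. By minimality, $I_j$ and $I_{j+2}$ are disjoint.

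The affine function $\ell_{j+2}-\ell_j$ therefore exceeds $1/2$ at $t_j$ and is below $-1/2$ at $t_{j+2}>t_j$. So it exceeds $1/2$ everywhere to the left of $t_j$ and is below $-1/2$ everywhere to the right of $t_{j+2}$.

Given $t$, split the indices into four classes according to the parity of $j$ and whether $t_j\ge t$. In each class, the terms $e^{\psi(t)-\ell_j(t)}$ are at most one and shrink by a factor of at least $e^{1/2}$ at each step away from $t$. Their total is at most $4/(1-e^{-1/2})<11$. □

Fix a finite universe. Let $T$ be the set of values of $\xi$ on its nonnegatively correlated pairs, and take the lines $\ell_j(t)=b_j+s_jt$ of Lemma 5.2. Choose a hash function as follows:

- with probability $e^{-b_j}/12$, use the scheme of Lemma 5.1 with parameter $s_j$;
- with probability $(\min F)/12$, use a constant function;
- otherwise, use the identity function.

Lemma 5.2 at $t=0$ shows that the probabilities in the first two items sum to at most one. Distinct objects with correlation $\rho$ collide with probability

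$$S'=\frac1{12}\Big(\min F+\sum_je^{-b_j}G_{s_j}(\rho)\Big).$$

The two lemmas give $S'\le\check F(\max\{\rho,0\})\le S_F$.

If $\rho<0$, then $S'\ge\check F(0)/12$. If $\rho\ge0$, choose $j$ with $\ell_j(\xi)\le\psi(\xi)+1$. Then $s_j\xi\le\psi(\xi)+1$, and

$$S'\ge\frac{a_p}{12e}\cdot\frac{\check F(\rho)}{\sqrt{2+\psi(\xi)}} .$$

Since $\check F\ge F/\Gamma(F)$ and $\psi\le\log(1/\min F)$, Theorem 1.1 is proved. □

### 5.3. The logarithmic factor

For unit vectors, a profile can pass (T3) and still have distortion close to our upper bound. The argument is in the spirit of the lower bound in [2].

**Lemma 5.3.** *Fix $t\in(0,1)$. On unit vectors, the profile $F=e^{-s\xi}$, for which $\Gamma(F)=1$ and $\log(1/\min F)=s$, has $\delta(F)=\Omega_t(s^{(1-t)/2})$ as $s\to\infty$.*

*Proof.* Let $\xi(\rho)=t$. Take a scheme of distortion at most $\delta=\delta(F)$ on a fine net of the sphere. Hash a Gaussian vector by rounding its direction to the net. If the dimension is large and the net is fine enough, independent Gaussian vectors collide with probability at most $2e^{-s}$, and $\rho$-correlated ones collide with probability at least $e^{-st}/(2\delta)$.

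Let $V$ be the Gaussian measure of the bucket of a random point, so that $\mathbf EV\le2e^{-s}$. Borell's theorem [7] states that, among sets of a given Gaussian measure, halfspaces maximize the probability of containing both points of a $\rho$-correlated pair.

Consider a halfspace of measure $v\le v_0:=e^{-s(1-t)/2}$. Its threshold $\sqrt{2s'}$ satisfies $s'=\Omega_t(s)$ and $e^{-s'}=O(v\sqrt{s'})$, by the Gaussian tail estimate. In (10) with parameter $s'$, we have $\mathbf Ey=O(1/\sqrt{s'})$. Hence

$$B=O_t\big(e^{-s't}/\sqrt{s'}\big)=O_t\big(v^ts^{(t-1)/2}\big).$$

By Markov's and Jensen's inequalities,

$$\frac{e^{-st}}{2\delta}\le\Pr[V>v_0]+O_t\big(s^{(t-1)/2}\big)\,\mathbf EV^t=O_t\big(e^{-st}s^{(t-1)/2}\big).\qquad\square$$

## 6. Applications

### 6.1. The optimal exponent

A random hash function is *$(\alpha,\beta,P_1,P_2)$-sensitive* if pairs with correlation at least $\alpha$ collide with probability at least $P_1$, and pairs with correlation at most $\beta$ collide with probability at most $P_2$. Its *exponent* is $\log P_1/\log P_2$. This is the exponent of the query time in the standard near neighbor data structure.

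**Theorem 6.1.** *Fix a universe of Table 1 and $0<\beta<\alpha<1$. Every sequence of $(\alpha,\beta,P_1,P_2)$-sensitive schemes on $\mathcal U_n$ with $e^{-o(n)}\le P_2\le1-\Omega(1)$ has exponent at least*

$$\frac{\xi(\alpha)}{\xi(\beta)}-o(1).$$

*Exponents arbitrarily close to $\xi(\alpha)/\xi(\beta)$ are attained with $P_1$ and $P_2$ independent of $n$.*

*Proof.* Fix a small $\varepsilon>0$. Put $\eta=6e^{-b_pn\varepsilon^2}$ and $t=\xi(\alpha+\varepsilon)/\xi(\beta-\varepsilon)$. By (9) and Lemma 4.4, together with $\varphi(1)=1$ and $\xi(1)=0$,

$$(1-\eta)P_1\le\varphi(\alpha+\varepsilon)\le\varphi(\beta-\varepsilon)^t\le(P_2+\eta)^t .$$

Since $\eta=o(P_2)$, the exponent is at least $t-o(1)$. Now let $\varepsilon\to0$. For the second claim, let $s\to\infty$ in Lemma 5.1. □

### 6.2. Transforming schemes with few buckets

The transformations of [11] must work for every LSH. Our results apply when the original scheme is known to have only $m$ buckets, as is the case for SimHash or for MinHash reduced to a few bits.

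**Corollary 6.2.** *Let $m\ge2$ and $p=1/m$, and let $F$ be a profile. Let $S$ range over all similarities on finite universes that have an LSH with values in $[m]$. The supremum of the distortions of*

$$F\Big(\max\Big\{\frac{mS-1}{m-1},0\Big\}\Big)$$

*lies between $\Gamma(F)$ and $C_p\Gamma(F)\sqrt{\log(e/\min F)}$.*

*Proof.* Sampling a position is an LSH with $m$ buckets for the similarity $H$ on $[m]^n$. This gives the lower bound.

For the upper bound, let $\mathcal H$ be the scheme for $S$. Encode $X$ as the set $\{(h,h(X)):h\in\mathcal H\}$ in the product of $\mathcal H$ and the uniform distribution on $[m]$. These sets have measure $1/m$ and correlation $(mS-1)/(m-1)$, so section 5.2 applies. □

### 6.3. Polynomial kernels

**Corollary 6.3.** *Fix a universe of Table 1 and $a>0$, and let $F(\rho)=(a+\rho)/(a+1)$. If $a\ge pq/(p^2+q^2)$, then $\delta(F^r)=O(\sqrt r)$. Otherwise, $\delta(F^r)$ grows exponentially in $r$.*

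*Proof.* By Lemma 3.1, $F$ satisfies (T3) if and only if $a/(a+\rho)\ge c$ for all $\rho\in(0,1)$. By (2), this is equivalent to

$$\frac1a\le\frac{2+2\rho+\kappa^2}{1-\rho^2}.$$

The infimum of the right side is $2+\kappa^2=(p^2+q^2)/(pq)$. Now apply Theorem 1.1 and (1). □

For unit vectors and binary strings, the threshold is $a=1/2$.

## 7. Do the earlier tests suffice?

They do not, even when positive semidefiniteness is added to them.

**Lemma 7.1.** *Let $r\ge2$ be even and $\varepsilon=3^{-r}$. On $\{\pm1\}^n$, the similarity $S=\varepsilon+(1-\varepsilon)\operatorname{corr}^r$ satisfies (T1) and (T2), is positive semidefinite, and has no zeros. Its distortion is at least $(27/25)^{r/2}/\sqrt2-o(1)$ as $n\to\infty$.*

*Proof.* Clearly $S\ge\varepsilon$. Let $\chi$ be the product of $r$ independently chosen coordinates. Then $\operatorname{corr}(X,Y)^r=\mathbf E[\chi(X)\chi(Y)]$, so $S$ is positive semidefinite. Moreover, $1-S(X,Y)=(1-\varepsilon)\mathbf E|\chi(X)-\chi(Y)|$ is an $\ell_1$ metric.

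Let $F(\rho)=\varepsilon+(1-\varepsilon)\rho^r$. The correlations $1$, $3/5$, and $1/3$ have $\xi$-values $0$, $1/4$, and $1/2$. Hence

$$\check F(3/5)\le\sqrt{F(1)F(1/3)}\le\sqrt2\cdot3^{-r/2}.$$

Since $F(3/5)\ge(3/5)^r$, Remark 4.5 gives the bound. □

Because $S$ has no zeros, the center and $k$-sets methods give no bound for it.

## 8. Conclusions

For similarities given by a profile, one convexity condition determines the LSH distortion up to the square root of a logarithm, and it determines the growth rate under powering exactly. The universe enters only through the parameter $p$.

Several questions remain open. We have not shown that the logarithmic factor is needed for sets or strings. Our results do not treat sets of different sizes or asymmetric filters. Finally, we do not classify similarities that vary on negatively correlated pairs. A different test is needed there: the parity of two random bits has collision probability $(1+\rho^2)/2$, which is not even monotone on $[-1,1]$.
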